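# Bounding the Simplicial Depth by the β-skeleton Depth in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\beta\ge1$, the *$\beta$-skeleton depth* ($\mathit{SkD}_\beta$) of a query point $q\in\mathbb R^d$ is the fraction of the pairs of data points whose influence region contains $q$. The *simplicial depth* ($\mathit{SD}$) is the fraction of the simplices spanned by the data that contain $q$. We ask how large the second depth can be when the first is given, for $d\ge2$ and $n$ data points in general position with respect to $q$.

We prove two sharp bounds, and neither depends on $\beta$. The first gives, for every $n>d$, the best constant $c_{n,d}$ in the inequality $\mathit{SkD}_\beta\ge c_{n,d}\,\mathit{SD}$. This constant tends to $2^d/(d+1)$ as $n\to\infty$. In the plane the limit is $4/3$, whereas $2/3$ had been proved and $2$ had been observed in experiments. The second gives the exact maximum number of simplices containing a point that lies in at most $p(n-p)$ influence regions, for integers $1\le p\le (n-d-1)\ln d/(500d)$.

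For distributions with no mass on hyperplanes through $q$, it follows that the supremum of $\mathit{SD}$ subject to $\mathit{SkD}_\beta\le s$ is $2^{-d}\big(1-(1-2s)^{(d+1)/2}\big)$ when $0<s\le\ln d/(500d)$. As $d\to\infty$, this formula is asymptotically exact, uniformly in $0<s\le1/2$.

## 1 Introduction

A depth function orders the points of $\mathbb R^d$ from the center of a data set outwards. Two classical examples are *halfspace depth* [14] and *simplicial depth* [7]. Both are expensive in high dimension. For instance, computing the simplicial depth is #P-complete when $d$ is part of the input [1].

Cheaper notions use pairs of data points. *Spherical depth* [5] counts the balls that contain $q$ and have two data points as a diameter, and *lens depth* [8] counts lunes. They are the cases $\beta=1$ and $\beta=2$ of the *$\beta$-skeleton depth* [16], which can be evaluated in $O(dn^2)$ time. It is therefore useful to know what this depth says about the expensive ones.

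Bremner and Shahsavarifar [3] proved that $\mathit{SkD}_\beta\ge\frac23\mathit{SD}$ in the plane; see also [11]. Their experiments gave ratios of at least $2$, and they left open which value is closer to the truth. We know of no improvement, and of no such inequality for $d\ge3$.

Other upper bounds on simplicial depth are known. Bárány [2] derived from the Upper Bound Theorem [9] that $\mathit{SD}\le2^{-d}+O(1/n)$ in general position, and Wagner and Welzl [15] proved the continuous analogue. Afshani, Sheehy and Stein [1] showed that a point with halfspace depth $\tau$, counted in data points, lies in $O(\tau n^d)$ simplices.

In this paper, we ask for an upper bound theorem with prescribed $\beta$-skeleton depth: *how many simplices can contain a point of $\mathbb R^d$ that lies in a given number of influence regions?* Assuming general position, we find the best linear bound for all $n$, $d$ and $\beta$ (Theorem 1). We also find the exact maximum at depths up to order $(\ln d)/d$ (Theorem 2). For distributions, this range is long enough to determine the maximum asymptotically in high dimension at every depth up to $1/2$ (Theorem 3).

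The proofs use Gale duality, as in [2], and Stanley's face ring method [12]. Applied to a single halfspace, these tools lose a factor of about $2$. We remove this loss by combining them with the structure of the graph of obtuse pairs.

## 2 β-skeleton Depth and Simplicial Depth

Throughout, $d\ge2$, $S$ is a set of $n\ge d+1$ points in $\mathbb R^d$, and $m=n-d-1$. We take $q$ to be the origin.

**Definition 1.** The influence region $S_\beta(x,y)$ is the intersection of the two closed balls of radius $\frac\beta2\|x-y\|$ with centers $\frac\beta2x+(1-\frac\beta2)y$ and $\frac\beta2y+(1-\frac\beta2)x$. Expanding the squared distances, as in [3], gives
$$q\in S_\beta(x,y)\iff\langle x,y\rangle\le(1-1/\beta)\min\{\|x\|^2,\|y\|^2\}.\tag{1}$$
We allow $\beta=\infty$, for which (1) defines a slab. If $E_\beta$ pairs of $S$ satisfy (1), then $\mathit{SkD}_\beta(q;S)=E_\beta/\binom n2$.

**Definition 2.** A $(d+1)$-subset of $S$ is *embracing* if its convex hull contains $q$. If $T$ subsets are embracing, then $\mathit{SD}(q;S)=T/\binom n{d+1}$. The number of embracing subsets that contain $y$ is denoted by $T_y$. The set $S$ is in *general position* if any $d$ of its vectors are linearly independent.

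**Note 1.** We assume general position from now on, and some such assumption is necessary. If $q$ is a data point in the plane and all other data lie in an acute cone with apex $q$, then $\mathit{SkD}_1=2/n$ and $\mathit{SD}=3/n$. The constant $2/3$ of [3] is thus sharp for degenerate data.

**Definition 3.** The *obtuse graph* $G$ on $S$ joins $x$ and $y$ when $\langle x,y\rangle\le0$. It has $E=E_1\le E_\beta$ edges. The neighborhood of $x$ is $N(x)$.

The connectivity argument in the next lemma is standard; compare [10].

**Lemma 1.** *Every embracing set $\sigma$ meets every $N(x)$ and induces a connected subgraph of $G$. In particular, if $T\ge1$, then $E\ge n-1$ and $\sum_{y\in\sigma}\deg y\ge m+2d$.*

*Proof.* The set $S\setminus N(x)$ lies in the open halfspace $\langle x,\cdot\rangle>0$, so it cannot contain $\sigma$.

By general position, $\sum_{y\in\sigma}\lambda_yy=0$ with all $\lambda_y>0$. Suppose that $\sigma$ splits into two nonempty parts with no edge between them. The two partial sums are opposite vectors, yet their inner product is positive. This is impossible.

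Hence $\sigma$ spans at least $d$ edges, and each of the other $m$ points has an edge to $\sigma$. $\square$

**Definition 4.** With the convention $\binom ab=0$ for $a<b$, put $B_j=\binom{j+d-1}{d-1}$ and
$$\Phi(j)=\binom{\lfloor j/2\rfloor+d+1}{d+1}+\binom{\lfloor (j-1)/2\rfloor+d+1}{d+1},$$
$$\Psi(j)=\binom{\lfloor j/2\rfloor+d}{d}+\binom{\lfloor (j-1)/2\rfloor+d}{d}.$$
We write $k=\lfloor m/2\rfloor$, $k'=\lfloor (m-1)/2\rfloor$ and $\gamma=B_k/d$. Without an argument, $\Psi$ means $\Psi(m)$.

The number $\Phi(m)$ counts the facets of the cyclic $m$-polytope with $n$ vertices. Pascal's rule gives $\Phi(j)-\Phi(j-2)=\Psi(j)$. Comparing consecutive binomial coefficients gives, for $j\ge0$,
$$2(d+1)\Phi(j)=(j+2d+1)\Psi(j)+e(j),\tag{2}$$
where $e(j)=B_{j/2}$ for even $j$ and $e(j)=0$ for odd $j$. It also gives
$$\Psi=(n-1)\gamma\ \text{ for even }m,\qquad\Psi=(n+d-2)\gamma\ \text{ for odd }m.\tag{3}$$
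The sequences $B_j$ and $\Psi(m-2j)$ are convex in $j$. In particular, for integers $i\ge0$,
$$B_{k-i}\ge B_k-i(B_k-B_{k-1})=B_k\Big(1-\frac{i(d-1)}{k+d-1}\Big).\tag{4}$$

## 3 Counting the Simplices That Contain a Query Point

In this section $T\ge1$ and $m\ge1$. Consider the simplicial complex
$$\Delta=\{J\subseteq S:\ q\in\mathit{Conv}(S\setminus J)\}.$$
The polytope $\{\lambda\ge0:\sum\lambda_yy=0,\ \sum\lambda_y=1\}$ is simple and $m$-dimensional, and the supports of its vertices are the embracing sets. Its polar is a simplicial $m$-polytope with $T$ facets and boundary complex $\Delta$. Some points of $S$ may fail to be vertices of $\Delta$. By Lemma 1, **every $N(x)$ is a non-face of $\Delta$**.

Let $(h_0,\dots,h_m)$ be the $h$-vector of $\Delta$, and let $H_j=h_0+\dots+h_j$. We use the following published facts about simplicial polytopes.

- The $h_i$ sum to $T$, and $h_i=h_{m-i}$ (see [17]). Hence $T=H_k+H_{k'}$.
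- The $h$-vector is unimodal, so its middle entry is a largest one [13].
- The face ring $\mathbb R[\Delta]$ is the quotient of $\mathbb R[z_y:y\in S]$ by the monomials $z_J=\prod_{y\in J}z_y$ with $J\notin\Delta$. It is Cohen–Macaulay [12]. Therefore, for generic linear forms $\theta_1,\dots,\theta_m$, the degree $j$ part of $\mathbb R[\Delta]/(\theta_1,\dots,\theta_m)$ has dimension $h_j$, and that of $\mathbb R[\Delta]/(\theta_1,\dots,\theta_{m-1})$ has dimension $H_j$.
- The preceding statement also holds for the star of a vertex, whose $h$-vector is that of the link.

The three lemmas below are variants of Stanley's argument. The basis used in the first comes from Chung–Yao interpolation [4].

**Lemma 2.** *Let $0\le j\le m$, and let $A\subseteq S$ have $j+d+1$ elements. Then at least $H_j$ of the $j$-subsets of $A$ belong to $\Delta$.*

*Proof.* The ring $R=\mathbb R[z]/(\theta_1,\dots,\theta_{m-1})$ is a polynomial ring in $d+2$ variables. By genericity, any $d+2$ of the forms $z_y$ are independent in it.

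For a $j$-subset $J\subseteq A$, take a nonzero common zero of the $d+1$ forms $z_y$ with $y\in A\setminus J$. At this point $z_J\ne0$, while $z_{J'}=0$ for every other $j$-subset $J'\subseteq A$. So these $\binom{j+d+1}{j}$ products are independent, and they form a basis of $R_j$. Those with $J\notin\Delta$ vanish in the quotient of dimension $H_j$. $\square$

**Lemma 3.** *Let $\pi(b)=\Phi(m-2b)/\Phi(m)$.*

*(a) We have $T\le\Phi(m)$. If $\Delta$ has a non-face of size $a$, then*
$$H_j\le\sum_{i=0}^j(B_i+B_{i-1}+\dots+B_{i-a+1})\quad(0\le j\le m),$$
*and consequently $T\le\Phi(m)-\Phi(m-2a)$.*

*(b) For every $U\subseteq S$ with $|U|\le n/2$, there is a random set $J$ such that $T\le\Phi(m)\Pr[J\in\Delta]$ and $\Pr[N\subseteq J]=\pi(|N|)$ for all $N\subseteq U$.*

*Proof.* (a) Lemma 2 gives $H_j\le\binom{j+d+1}{d+1}$. If $a\le j$, choose $A$ to contain the non-face. This improves the bound by $\binom{j+d+1-a}{d+1}$, a term that is zero when $a>j$. The difference of the two binomial coefficients is the displayed sum. Now use $T=H_k+H_{k'}$.

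(b) Choose sets $A,A'\supseteq U$ of sizes $k+d+1$ and $k'+d+1$. List the $k$-subsets of $A$, followed by the $k'$-subsets of $A'$. The list has $\Phi(m)$ entries, of which $\Phi(m-2|N|)$ contain $N$. By Lemma 2, at least $T$ entries are faces. Let $J$ be a uniformly random entry. $\square$

**Lemma 4.** *For every $y\in S$ there is a number $g\ge0$ such that $T_y\le\Psi-g$ and $h_i\le B_i+g$ for all $i$.*

*Proof.* The link of $y$ is the complex associated with $S\setminus\{y\}$. Let $h'_i$ be its $h$-numbers and $H'_j$ their partial sums. These are zero if $y$ is not a vertex of $\Delta$, and also for negative indices.

Put $\mathcal A=\mathbb R[\Delta]/(\theta_1,\dots,\theta_m)$. The ring $\mathcal A/z_y\mathcal A$ is a quotient of a polynomial ring in $d$ variables. Moreover, $z_y$ annihilates $z_J$ whenever $J$ is outside the star of $y$, so $\dim z_y\mathcal A_{i-1}\le h'_{i-1}$. Hence $h_i\le B_i+h'_{i-1}$.

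Take $g=h'_{k'}$, the middle entry for the link. Unimodality gives $h_i\le B_i+g$. Summing the previous inequality gives $T\le\Psi+H'_{k-1}+H'_{k'-1}$. The link has $T-T_y=H'_{k'}+H'_{k-1}$ facets, and subtraction gives $T_y\le\Psi-g$. $\square$

## 4 Data Sets with Few Influence Regions and Many Simplices

**Lemma 5.** *For every integer $1\le p\le n/2$, there is a set $S$ in general position with*
$$T=\Phi(m)-\Phi(m-2p)\qquad\text{and}\qquad E_\beta=p(n-p)\ \text{ for all }\beta\in[1,\infty].$$

*Proof.* For $1\le i\le n$, let $v_i=(-1)^i(1,i,\dots,i^{d-2})\in\mathbb R^{d-1}$. Any $d$ of these vectors have a linear dependency that is unique up to scaling and has no zero coefficient. By the Vandermonde formula, its coefficients have a common sign exactly when the indices alternate in parity.

We count the alternating $d$-subsets $i_0<\dots<i_{d-1}$ of $\{1,\dots,j\}$. The numbers $i_l-l$ form a multiset of elements of $\{1,\dots,j-d+1\}$ that all have the same parity. So there are $\Psi(j-d)$ such subsets.

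Let $\varepsilon_i=-1$ for $i\in\{n,n-2,\dots,n-2p+2\}$, and $\varepsilon_i=1$ otherwise. For large $M$, put
$$x_i=(\varepsilon_iM^i,\ v_i)\in\mathbb R^d.$$
For $i<j$ we have $\langle x_i,x_j\rangle\sim\varepsilon_i\varepsilon_jM^{i+j}$ and $\|x_i\|^2\sim M^{2i}$. Thus (1) holds strictly if $\varepsilon_i\ne\varepsilon_j$, and fails otherwise. This gives $E_\beta=p(n-p)$.

Consider a dependency $(\lambda_0,\dots,\lambda_d)$ among $x_{i_0},\dots,x_{i_d}$, where $i_0<\dots<i_d$ and $\max|\lambda_l|=1$. The first coordinate gives $\lambda_d=O(1/M)$. Hence, up to sign, $(\lambda_0,\dots,\lambda_{d-1})$ tends to the dependency of $v_{i_0},\dots,v_{i_{d-1}}$. The first coordinate then gives
$$\lambda_d\varepsilon_{i_d}M^{i_d}\sim-\lambda_{d-1}\varepsilon_{i_{d-1}}M^{i_{d-1}}.$$
No coefficient vanishes, so $S$ is in general position. The subset is embracing exactly when $i_0,\dots,i_{d-1}$ alternate in parity and $\varepsilon_{i_d}\ne\varepsilon_{i_{d-1}}$.

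Fix $0\le l<p$ and let $j=n-2l$. Every alternating $d$-subset of $\{1,\dots,j-1\}$ extends to exactly one embracing set with last index in $\{j-1,j\}$. No other last index is possible. Therefore
$$T=\sum_{l<p}\Psi(m-2l)=\Phi(m)-\Phi(m-2p).\qquad\square$$

## 5 Relationships Between β-skeleton Depth and Simplicial Depth

### 5.1 The Best Linear Bound

The next two lemmas concern an integer $a\ge2$ for which
$$Q=m+2d-(d+1)a\ge1.$$
We abbreviate
$$\alpha=a-1,\quad X=(d-1)\alpha,\quad u=n-a,\quad D=n+X,\quad W=\Phi(m)-\Phi(m-2a).$$
Substitution gives
$$D+Q=2u,\qquad D=Q+2+2d\alpha,\qquad Q=m-2-(d+1)(\alpha-1).\tag{5}$$
In particular, $m\ge3\alpha$, $Q\le u$ and $D\le2u$.

**Lemma 6.** *We have $\Psi-\alpha\gamma>0$, and*
$$\frac W{\Psi-\alpha\gamma}\le\frac{an}D,\qquad\frac{an}W+\frac Q{\Psi-\alpha\gamma}\ge\frac{2(n-1)}\Psi.$$

*Proof.* Let $j=m-2\alpha\ge1$. Since $W=\Psi(m)+\Psi(m-2)+\dots+\Psi(j)$, convexity gives $\Psi(j)\ge2W/a-\Psi$. Applying (2) to $W=\Phi(m)-\Phi(j)+\Psi(j)$ gives
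$$2(d+1)W=(n+d)\Psi-(j-1)\Psi(j)+e(m)-e(j).$$
We eliminate $\Psi(j)$, using $(d+1)a+j-1=D-1$ and $n+d+j-1=2u$. The result is
$$(D-1)\frac Wa\le u\Psi+\frac{e(m)-e(j)}2.\tag{6}$$

For odd $m$, the last term vanishes. For even $m$, equations (3) and (4) give
$$e(m)-e(j)=B_k-B_{k-\alpha}\le X\gamma=\frac{X\Psi}{n-1}.$$
In both cases, since $1/2\le u/D$, the right side of (6) is at most $u\Psi\big(1+\frac X{(n-1)D}\big)$. As $(n-1)D+X=n(D-1)$, we obtain
$$W\le\frac{anu\Psi}{(n-1)D}.\tag{7}$$
By (3), $\Psi-\alpha\gamma\ge u\Psi/(n-1)>0$, with equality for even $m$. Together with (7), this proves the first inequality. For even $m$ it also proves the second, because $D+Q=2u$.

For odd $m$, equations (6) and (3) give
$$\frac{an\Psi}W\ge\frac{n(D-1)}u=\frac{(n-1)D+X}u,$$
$$\frac{Q\Psi}{\Psi-\alpha\gamma}=\frac{Q(n+d-2)}{u+d-1}=\frac{(n-1)Q}u-\frac{QX}{u(u+d-1)}\ge\frac{(n-1)Q-X}u.$$
The two lower bounds add up to $2(n-1)$. $\square$

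**Lemma 7.** *Suppose that $T\ge1$, that $\Delta$ has a non-face of size $a$, and that $h_i\le B_i+g$ for all $i$. Then $T\le W-t(\alpha\gamma-g)$, where $t=\lceil Q/(2d)\rceil$.*

*Proof.* By (5), $t\le k$. Let $k-t<i\le k$. The mean of the numbers $k-(i-1),\dots,k-(i-\alpha)$ is
$$k-i+\frac a2\le\frac{Q-1}{2d}+\frac a2=\frac{m+2d-a-1}{2d}\le\frac{k+d-1}d.$$
So (4) gives $B_{i-1}+\dots+B_{i-\alpha}\ge\alpha B_k/d=\alpha\gamma$. It follows that
$$h_i\le(B_i+\dots+B_{i-\alpha})-(\alpha\gamma-g).$$
Add these $t$ inequalities to the bounds of Lemma 3(a) for $H_{k-t}$ and $H_{k'}$. $\square$

**Theorem 1.** *Let $S$ be a set of $n\ge d+1$ points in general position in $\mathbb R^d$, $d\ge2$, and let $\beta\in[1,\infty]$. Then $T\le\frac{\Psi}{n-1}E_\beta$. Equivalently,*
$$\mathit{SkD}_\beta(q;S)\ge c_{n,d}\,\mathit{SD}(q;S),\qquad c_{n,d}=\frac{2\binom{n-1}d}{(d+1)\,\Psi(n-d-1)}.$$
*For all $n$, $d$ and $\beta$, some data set with $T>0$ attains equality.*

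*Proof.* Lemma 5 with $p=1$ gives equality. For the bound, we may assume $T\ge1$, and it suffices to prove
$$\frac{2E}T\ge\frac{2(n-1)}\Psi.\tag{8}$$
If $m=0$, then $T=\Psi=1$ and Lemma 1 applies. Otherwise let $a\ge1$ be the minimum degree of $G$, so that $\Delta$ has a non-face of size $a$. Put $Q=m+2d-(d+1)a$.

If $a=1$, then $T\le\Psi$ by Lemma 3(a), and $E\ge n-1$. This gives (8).

If $Q\le0$, then $2E\ge an\ge n(n+d-1)/(d+1)$. By (2) and (3),
$$2(d+1)T\le2(d+1)\Phi(m)\le\Big(n+d+\frac d{n-1}\Big)\Psi=\frac{n(n+d-1)}{n-1}\Psi.$$
Again (8) follows.

Now suppose that $a\ge2$ and $Q\ge1$. Take $g$ from Lemma 4 for a point that maximizes $T_y$, so that $T_y\le\Psi-g$ for every $y$. Sum the degree inequality of Lemma 1 over all embracing sets. Since $\sum_yT_y=(d+1)T$, we get
$$(m+2d)T\le\sum_y\deg(y)\,T_y\le a(d+1)T+(2E-an)(\Psi-g).$$
Rearranging,
$$\frac{2E}T\ge\frac{an}T+\frac Q{\Psi-g}.\tag{9}$$
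If $g\ge\alpha\gamma$, then (8) follows from (9), Lemma 6 and $T\le W$.

Otherwise let $\epsilon=\alpha\gamma-g>0$. Lemma 7 gives $T\le W-t\epsilon$. By convexity of the reciprocal, the right side of (9) is at least
$$\frac{an}W+\frac Q{\Psi-\alpha\gamma}+\epsilon\left(\frac{ant}{W^2}-\frac Q{(\Psi-\alpha\gamma)^2}\right).$$
By Lemma 6, it remains to check that the bracket is nonnegative, and for this $t\ge Qan/D^2$ suffices. That inequality holds because $D\ge n$ and, by (5),
$$tD\ge Q+2dt\alpha\ge aQ.\qquad\square$$

**Note 2.** For fixed $d$, we have $c_{n,d}\to2^d/(d+1)$ as $n\to\infty$. In the plane,
$$c_{n,2}=\frac{(n-1)(n-2)}{3\lfloor(n-1)^2/4\rfloor}\longrightarrow\frac43.$$
The data sets of Lemma 5 have equal spherical and lens depths. So neither experimental bound of [3], namely $\mathit{SkD}_1\ge2\mathit{SD}$ and $\mathit{SkD}_2\ge1.2\,\mathit{SkD}_1$, holds in general.

### 5.2 The Exact Maximum at Small Depth

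**Theorem 2.** *Let $d\ge2$ and $\beta\in[1,\infty]$, and let $p$ be an integer with $1\le p\le m\ln d/(500d)$. Among the $n$-point sets in general position in $\mathbb R^d$ with $E_\beta\le p(n-p)$, the maximum of $T$ is $\Phi(m)-\Phi(m-2p)$.*

*Proof.* Lemma 5 attains this value. For the upper bound, assume $T\ge1$, and let $a=p+\delta$ be the minimum degree of $G$. If $\delta\le0$, Lemma 3(a) applies. So assume $\delta>0$. We will find neighborhoods $N_1,\dots,N_r$ such that the random set $J$ of Lemma 3(b) contains one of them with probability at least $\pi(p)$. As neighborhoods are non-faces, this proves the theorem.

*Estimates for $\pi$.* The hypothesis gives $k\ge m/3$ and $6p\le k/2$. For $0\le b<6p$, the ratio $\pi(b)/\pi(b+1)$ is a mediant of the ratios of the two binomial terms of $\Phi$. It therefore lies between $1+\frac{d+1}{k-b}$ and $1+\frac{d+1}{k-b-1}$. Hence the decrements $\ln\pi(b)-\ln\pi(b+1)$ are nondecreasing in this range. They lie in $[\kappa,2\kappa]$, where $\kappa=\ln(1+\frac{d+1}k)$.

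Put
$$\eta=\kappa p,\qquad\xi=e^{-6\eta},\qquad r=\lceil40/\xi^2\rceil\le41/\xi^2.$$
Then $\pi(b)\ge\xi$ for $b\le3p$. Also $\eta\le(d+1)p/k\le0.009\ln d$, so $\xi^{-4}\le\sqrt d$. Consequently,
$$\frac pn\le\frac1{500\sqrt d}\le\frac{\xi^4}{500},\qquad3rp\le\frac n3.\tag{10}$$

*Choosing the neighborhoods.* Let $N_1$ be a neighborhood of size $b_1=a\le2E/n\le2p$. Suppose that $N_1,\dots,N_{i-1}$ have been chosen, each of size at most $3p$, and let $U$ be their union. Then $p<|U|\le n/3$, and
$$\sum_{y\notin U}\big(|N(y)|+|N(y)\cap U|\big)\le2E\le2p(n-p).$$
So there is a neighborhood $N_i$ for which $b_i=|N_i|$ and $c_i=|N_i\cap U|$ satisfy
$$b_i+c_i\le\frac{2p(n-p)}{n-|U|}\le2p+\frac{3p}n\big(|U|-p\big)\le3p.\tag{11}$$
Repetitions among the $N_i$ are allowed. Continue up to $i=r$, and apply Lemma 3(b) to the union of all the $N_i$.

*Case 1: $\kappa\delta\le\xi/10$.* We use only $N_1$ and $N_2$. By (11), $b_2+c_2\le2p+\delta/2$, so
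$$a-c_2\ge(b_2-p)+\delta/2.$$
Put $w=\pi(a)/\pi(p)$ and $v=\pi(b_2)/\pi(p)$. Then $\xi\le v\le w$ and $1-w\le2\kappa\delta\le\xi/5$. Since the decrements are nondecreasing, $\pi(b_2+a-c_2)/\pi(b_2)\le v\sqrt w$. By inclusion–exclusion,
$$\Pr[N_1\subseteq J\text{ or }N_2\subseteq J]\ge\pi(p)\big(w+v(1-v\sqrt w)\big).$$
If $v\le4/5$, then $v(1-v\sqrt w)\ge\xi/5\ge1-w$. If $v>4/5$, then also $w>4/5$, and
$$v(1-v\sqrt w)\ge\tfrac45(1-w^{3/2})=\tfrac45(1-w)\Big(1+\frac w{1+\sqrt w}\Big)\ge1-w.$$
In either case the probability is at least $\pi(p)$.

*Case 2: $\kappa\delta>\xi/10$.* By (11), $b_i+c_i\le2p+\theta$ for $i\ge2$, where $\theta=9rp^2/n$. Using (10) and $\eta\xi\le1/(6e)<1/16$, we find
$$\kappa\theta\le\tfrac{369}{500}\eta\xi^2<\xi/20.$$
Thus $\theta<\delta/2$. As $b_i\ge p+\delta$, all $i\ne j$ satisfy $|N_i\cap N_j|\le p-\delta/2$, and therefore
$$\pi(|N_i\cap N_j|)\ge e^{\xi/20}\pi(p).$$

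Let $Z=\sum_i\mathbf 1[N_i\subseteq J]/\pi(b_i)$, which has mean $r$. Log-concavity gives $\pi(|N_i\cup N_j|)\,\pi(|N_i\cap N_j|)\le\pi(b_i)\pi(b_j)$. By the Cauchy–Schwarz inequality,
$$\frac1{\Pr[Z>0]}\le\frac{\mathbb EZ^2}{r^2}\le\frac1{r^2}\sum_{i,j}\frac1{\pi(|N_i\cap N_j|)}\le\frac1{r\xi}+\frac{e^{-\xi/20}}{\pi(p)}.$$
The last expression is at most $(\xi/40+e^{-\xi/20})/\pi(p)\le1/\pi(p)$, as required. $\square$

### 5.3 Depth with Respect to a Distribution

For a distribution $F$, the depths $\mathit{SkD}_\beta(q;F)$ and $\mathit{SD}(q;F)$ are the probabilities that $q$ lies in the influence region of two independent observations and in the convex hull of $d+1$ of them, respectively. Call $F$ *admissible* if every hyperplane through $q$ has mass zero. For $0<s\le1/2$, define
$$M_{d,\beta}(s)=\sup\{\mathit{SD}(q;F):F\text{ admissible},\ \mathit{SkD}_\beta(q;F)\le s\},$$
$$f_d(s)=2^{-d}\big(1-(1-2s)^{(d+1)/2}\big).$$

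**Theorem 3.** *Let $d\ge2$ and $\beta\in[1,\infty]$.*

*(a) Every admissible $F$ satisfies $\mathit{SkD}_\beta(q;F)\ge\frac{2^d}{d+1}\mathit{SD}(q;F)$, and the constant is best possible.*

*(b) If $0<s\le\ln d/(500d)$, then $M_{d,\beta}(s)=f_d(s)$.*

*(c) For all $0<s\le1/2$, we have $f_d(s)\le M_{d,\beta}(s)\le f_d(s)/(1-d^{-1/500})$.*

*Proof.* For fixed $0\le\rho<1/2$ and $p=\lfloor\rho n\rfloor$,
$$\Phi(m-2p)\Big/\binom n{d+1}\longrightarrow2^{-d}(1-2\rho)^{d+1}.\tag{12}$$
If $s=2\rho(1-\rho)$, then $(1-2\rho)^2=1-2s$.

We first show that $M_{d,\beta}(s)\ge f_d(s)$. Choose $0<\rho<1/2$ with $2\rho(1-\rho)<s$. Let $F$ be uniform on $n$ small congruent balls around the points of Lemma 5. The relations in that lemma are stable under perturbation, so for large $n$,
$$\mathit{SkD}_\beta(q;F)\le\frac{2p(n-p)}{n^2}+\frac1n\le s,\qquad\mathit{SD}(q;F)\ge\frac{(d+1)!\,T}{n^{d+1}}.$$
Apply (12), and let $2\rho(1-\rho)$ increase to $s$.

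For the upper bounds, take a sample of size $n$ from an admissible $F$. Almost surely it is in general position, and its depths converge to those of $F$ by the strong law for U-statistics [6]. Theorem 1 now gives the inequality in (a). It is sharp because $f_d(s)/s\to(d+1)2^{-d}$ as $s\to0$.

Let $s_d=\ln d/(500d)$ and $s\le s_d$. The root $\rho<1/2$ of $2\rho(1-\rho)=s$ is less than $s_d$. Choose $\rho'\in(\rho,s_d)$ and let $p=\lfloor\rho'n\rfloor$. If $\mathit{SkD}_\beta(q;F)\le s$, then almost surely the sample satisfies the hypotheses of Theorem 2 for all large $n$. Apply (12) and let $\rho'$ decrease to $\rho$. This proves (b).

Finally, $T\le\Phi(m)$ gives $\mathit{SD}(q;F)\le2^{-d}$, the bound of [15]. For $s\ge s_d$,
$$f_d(s)\ge2^{-d}\big(1-e^{-(d+1)s_d}\big)\ge2^{-d}\big(1-d^{-1/500}\big).$$
Together with (b), this proves (c). $\square$

**Note 3.** Part (b) needs a restriction on $s$. Spread equal masses over five small disks at the vertices of a regular pentagon centered at $q$. Then $\mathit{SkD}_1=2/5$ and $\mathit{SD}=6/25$, whereas $f_2(2/5)<0.228$.

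## 6 Conclusions

For data in general position, we determined the best constant in the linear inequality between $\beta$-skeleton depth and simplicial depth, for every $n$, every $d\ge2$ and every $\beta$. Its limit in the plane is $4/3$, exactly halfway between the proved and the observed values in [3]. We also determined the extremal function at small depth and, for admissible distributions, its asymptotic form in high dimension up to depth $1/2$.

We have not optimized the constant $500$. The exact value of $M_{d,\beta}(s)$ for fixed $d$ and larger $s$ remains open, and Note 3 shows that other extremal configurations must appear there.

## References

[1] P. Afshani, D. R. Sheehy and Y. Stein. Approximating the simplicial depth. arXiv:1512.04856, 2015.

[2] I. Bárány. A generalization of Carathéodory's theorem. *Discrete Math.* 40 (1982), 141–152.

[3] D. Bremner and R. Shahsavarifar. Computing the planar β-skeleton depth. arXiv:1803.05970, 2018.

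[4] K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM J. Numer. Anal.* 14 (1977), 735–743.

[5] R. T. Elmore, T. P. Hettmansperger and F. Xuan. Spherical data depth and a multivariate median. *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* 72 (2006), 87–101.

[6] W. Hoeffding. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

[7] R. Y. Liu. On a notion of data depth based on random simplices. *Ann. Statist.* 18 (1990), 405–414.

[8] Z. Liu and R. Modarres. Lens data depth and median. *J. Nonparametr. Stat.* 23 (2011), 1063–1074.

[9] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17 (1970), 179–184.

[10] O. Pirahmad, A. Polyanskii and A. Vasilevskii. Intersecting diametral balls induced by a geometric graph. arXiv:2108.09795, 2021.

[11] R. Shahsavarifar. *Algorithmic and geometric aspects of data depth with focus on β-skeleton depth.* Ph.D. thesis, University of New Brunswick, 2019. arXiv:1905.10716.

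[12] R. P. Stanley. The upper bound conjecture and Cohen–Macaulay rings. *Stud. Appl. Math.* 54 (1975), 135–142.

[13] R. P. Stanley. The number of faces of a simplicial convex polytope. *Adv. Math.* 35 (1980), 236–238.

[14] J. W. Tukey. Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, vol. 2 (1975), 523–531.

[15] U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26 (2001), 205–219.

[16] M. Yang and R. Modarres. β-skeleton depth functions and medians. *Comm. Statist. Theory Methods* 47 (2018), 5127–5143.

[17] G. M. Ziegler. *Lectures on Polytopes.* Springer, 1995.
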